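# Binomial Masks: A Short Proof of the FedAttr Privacy Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation hides a client's update inside a sum of other updates. The FedAttr protocol of Zhang, Guo and Huang releases a weighted sum of this kind, and its main privacy theorem bounds the mutual information leakage of a release by $O(d^*/N)$. However, the existing proof rests on the entropic Berry–Esseen theorem of Bobkov, Chistyakov and Götze, which carries nearly all of the difficulty. In this work, we prove the same theorem without any central limit theorem for the updates. The argument has three steps: (i) bound the leakage through binomial noise by direct calculation, (ii) show that a sufficiently large group of summands contains such noise with a fixed probability, and (iii) reveal which groups contain it and average. The only outside tools are textbook entropy inequalities, Fourier inversion and Plancherel's identity. The proof also removes two hypotheses: the updates need neither fourth moments nor a common distribution.

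## 1 Introduction

In federated learning (FL) with secure aggregation (SA), a server observes only sums of client updates. FedAttr [Zhang et al., 2026] takes differences of such sums to estimate one client's update, and then tests the estimate for a watermark. The estimate equals the target update plus a *mask*, which is a weighted sum of the other updates. The main privacy result of that paper, its Theorem 4, bounds the information in the estimate about the target update by

$$
\frac{d^*}{2}\log\Big(1+\frac1{aN}\Big)+\frac{C_\xi d^*}{aN}.
$$

Here $d^*$ is the effective dimension, $aN$ is a lower bound on the sum of the squared weights, and $C_\xi$ depends only on regularity constants of the updates.

The existing proof shows that the entropy of the whole mask is within $O(d^*/(aN))$ of the Gaussian value. This is hard because the weights are unequal and the densities may be unbounded and irregular. The step is imported from a 44-page paper [Bobkov et al., 2014], where it is proved through Edgeworth expansions and integral estimates for characteristic functions and their third derivatives.

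In this work, we observe that the whole mask does not need to be close to Gaussian. By data processing, it is enough to find one good source of noise inside it and discard the rest. We find a binomial random variable, whose entropy can be estimated by hand.

This paper makes two contributions.

**(1) A short, complete proof.** We derive the FedAttr bound (Theorem 4) from two elementary lemmas, both proved here. The constant is uniform over the weights, the dimension and all protocol parameters.

**(2) Weaker hypotheses.** Our constant depends only on the entropic distance of the whitened coordinates to the Gaussian. No moment above the second is used, and clients with a common mean and covariance may have different distributions.

## 2 Related Work

**Leakage under secure aggregation.** Elkordy et al. [2023] bound the leakage of an equally weighted aggregate, and Zhang et al. [2026] extend their argument to weighted releases. For updates with independent whitened coordinates, both invoke Bobkov et al. [2014]. We keep their leakage metric and their use of Gaussian maximum entropy, but apply the latter to a small explicit part of the mask.

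**Entropic central limit theorems.** Artstein et al. [2004] and Johnson and Barron [2004] obtain the rate $O(1/n)$ under a Poincaré inequality, which FedAttr does not assume. Bobkov et al. [2014] obtain it under entropy and fourth-moment bounds. We borrow three of their preliminary devices: packing summands into blocks of comparable variance, truncating a density by means of its entropy, and bounding a characteristic function away from one. The last goes back to Statulevičius; see also Bobkov et al. [2012]. We prove the crude versions that we need in a few lines each.

**Splitting methods.** Extracting a convenient mixture component from a distribution is a classical idea of Doeblin and Nummelin. Bally and Caramellino [2016] and Bally et al. [2016] apply it to normal approximation, and the latter explain how grouping i.i.d. summands produces such a component. For lattice variables, Gavalakis and Kontoyiannis [2021] combine the related Bernoulli part decomposition with binomial entropy estimates. Our Lemma 2 is a splitting statement whose constants depend only on an entropy bound.

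**Binomial noise in privacy.** Dwork et al. [2006] use binomial noise for differential privacy. The privacy blanket of Balle et al. [2019] writes each user's message as a mixture and reveals which users drew from the useful component. Our third step applies this idea to mutual information.

## 3 Problem Setup

### 3.1 Problem Formulation

**The released estimate.** Fix a round and a target client $i\in[K]$, and let $\Delta_1,\dots,\Delta_K$ be the updates. A FedAttr query $Q$ consists of $M$ sets $\mathcal U_m$ of size $N+1$ that contain $i$, and $M$ sets $\mathcal V_m$ of size $N$ that do not. It is drawn independently of the updates and the training history. The release is

$$
\widehat\Delta_i=\Delta_i+\sum_{j\ne i}\alpha_j\Delta_j,
\qquad
\alpha_j=\frac1M\sum_{m=1}^M\big(\mathbf 1\{j\in\mathcal U_m\}-\mathbf 1\{j\in\mathcal V_m\}\big)\in[-1,1].
\tag{1}
$$

**Accepted queries.** Put $c=\sum_{j\ne i}\alpha_j^2$, $M_{\rm eff}=c^2/\sum_{j\ne i}\alpha_j^4$ and $a=(1-\frac{N}{K-1})/M$. The protocol accepts $Q$ when

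$$
c\ge aN,\qquad M_{\rm eff}\ge aN,\qquad N<K-1.
\tag{2}
$$

The last condition ensures that $a>0$.

### 3.2 Standard Tools

Logarithms are natural, and $h$ denotes differential entropy. For a real random variable $Y$ with a density and finite variance, let

$$
D(Y)=\tfrac12\log(2\pi e\operatorname{Var}Y)-h(Y).
$$

This is the relative entropy of $Y$ with respect to the Gaussian with the same mean and variance.

Fix a real signal $X$ of variance one. For noise $W$ independent of $X$, write

$$
L(W)=I(X;X+W).
$$

We use four textbook facts [Cover and Thomas, 2006].

**(F1) Gaussian maximum entropy.** If $W$ has finite variance and finite entropy, then
$$L(W)=h(X+W)-h(W)\le\tfrac12\log\big(2\pi e(1+\operatorname{Var}W)\big)-h(W).$$

**(F2) Data processing.** If $X,W,W'$ are independent, then $L(W+W')\le L(W)$.

**(F3) Convexity.** If the law of $W$ is a finite mixture of the laws of $W_J$ with weights $p_J$, then $L(W)\le\sum_Jp_JL(W_J)$. In other words, revealing $J$ cannot decrease the leakage.

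**(F4) Entropy power inequality.** If $Y,Y'$ are independent with finite variances and entropies, then $e^{2h(Y+Y')}\ge e^{2h(Y)}+e^{2h(Y')}$.

## 4 The Binomial Masking Argument

This section bounds the leakage in one dimension. Throughout, $B_r\sim\mathrm{Binomial}(2r,\frac12)$, and $U$ is an independent uniform variable on $[0,1]$. The proofs appear in Appendix A.

### 4.1 Leakage through Binomial Noise

We first need one family of noises with leakage of order $1/r$. The variables $B_r+U$ are convenient because their differential entropy equals the Shannon entropy of $B_r$.

**Lemma 1 (Binomial leakage).** *For every $\delta>0$ and every integer $r\ge1$,*

$$
L\big(\delta(B_r+U)\big)\le\frac{\delta^{-2}+1/3}{r}.
$$

### 4.2 Finding a Binomial Component

Next we locate this noise inside the mask. The obstacle is that different parts of the mask have different laws, while binomial variables combine only if they share the same step $\delta$.

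Fix $D_0\ge0$. Call $Y$ a *block* if $\mathbb EY=0$, $1\le\operatorname{Var}Y\le2$ and $D(Y)\le D_0$.

**Lemma 2 (Uniform splitting).** *There are an integer $k\ge1$ and numbers $\delta,\varepsilon\in(0,1)$, depending only on $D_0$, such that the law of any sum of $k$ independent blocks can be written as*

$$
\varepsilon\cdot\operatorname{Law}\big(x+\delta(B_1+U)\big)+(1-\varepsilon)\,\nu
$$

*for some $x\in\mathbb R$ and some probability measure $\nu$. Moreover, $k$, $1/\delta$ and $1/\varepsilon$ are at most $e^{O(D_0+1)}$.*

### 4.3 Cross-group Combination

A mask of large variance $c$ contains on the order of $c/k$ groups of $k$ blocks. Each group supplies a copy of $B_1$ with probability $\varepsilon$, and $r$ such copies add up to $B_r$. Averaging Lemma 1 over $r$ gives the scalar bound.

**Theorem 3 (Scalar leakage).** *Let $X$ and finitely many $X_j$ be independent, centered, real random variables of variance one, with $D(X_j)\le D_0$ for all $j$. If $|\alpha_j|\le1$ and $c=\sum_j\alpha_j^2>0$, then*

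$$
I\Big(X;\,X+\sum_j\alpha_jX_j\Big)\le\frac{C(D_0)}{c},
$$

*where $C(D_0)\le e^{O(D_0+1)}$ depends only on $D_0$.*

## 5 Privacy Analysis

We now return to the release (1).

**Leakage metric.** Let $\mathcal F$ be generated by the global model at the start of the round and by the earlier queries. Following Zhang et al. [2026], we measure leakage by $I(\Delta_i;\widehat\Delta_i\mid Q,\mathcal F)$. Both assumptions below are conditional on $\mathcal F$.

**Assumption 1 (Independent updates).** The updates are independent, with a common mean $\mu$ and a common covariance $\Sigma$ of rank $d^*$.

**Assumption 2 (Whitened coordinates).** Identify the range of $\Sigma$ with $\mathbb R^{d^*}$ and put $Z_j=\Sigma^{-1/2}(\Delta_j-\mu)$. The coordinates $Z_{j,\ell}$ of each $Z_j$ are independent and satisfy $D(Z_{j,\ell})\le D_0$.

**Remark 1.** Assumptions 2 and 3 of Zhang et al. [2026] imply ours, with $D_0=\max_\ell D_{0,\ell}$ in their notation. They additionally require identical distributions and bounded fourth moments.

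**Theorem 4 (Leakage of a release).** *Under Assumptions 1 and 2, every query with $c>0$ satisfies*

$$
I(\Delta_i;\widehat\Delta_i\mid Q,\mathcal F)\le\frac{C(D_0)\,d^*}{c}.
\tag{3}
$$

*In particular, with $C_\xi=C(D_0)$, every query that satisfies (2) obeys*

$$
I(\Delta_i;\widehat\Delta_i\mid Q,\mathcal F)
\le\frac{d^*}{2}\log\Big(1+\frac1{aN}\Big)+\frac{C_\xi d^*}{aN}.
\tag{4}
$$

Inequality (4) is Theorem 4 of Zhang et al. [2026]. As in that paper, it is $O(d^*/N)$ when $M$ is fixed and $N/(K-1)$ stays away from one. The constant obtained through Bobkov et al. [2014] is $e^{O(D_0+1)}$ times the fourth-moment bound, and ours has the same form without that factor. The original route cannot drop the moment hypothesis, because without it the entropic central limit theorem can converge more slowly than $1/n$ [Bobkov et al., 2014, Section 1]. Appendix B contains the proof.

## 6 Conclusion

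We proved the FedAttr leakage bound by finding binomial noise inside the mask and discarding everything else. One binomial calculation and one splitting lemma replace the entropic Berry–Esseen theorem. The resulting bound covers every accepted query and needs no fourth moments.

## A Proofs for the Masking Argument

### A.1 Proof of Lemma 1 (Binomial leakage)

We use the classical ratio estimate for the probabilities $p_j=\Pr(B_r=r+j)=p_{-j}$. Since $\cos s\le e^{-s^2/2}$ for $|s|\le\pi/2$,

$$
p_0=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos^{2r}s\,ds\le\frac1{\sqrt{\pi r}}.
$$

For $1\le j\le r$ and $z=\frac{2j-1}{2r+1}$,

$$
\frac{p_j}{p_{j-1}}=\frac{r-j+1}{r+j}=\frac{1-z}{1+z}\le e^{-2z}.
$$

Multiplying these bounds gives $p_j\le(\pi r)^{-1/2}e^{-2j^2/(2r+1)}$. As $\operatorname{Var}B_r=r/2$,

$$
h(B_r+U)=-\sum_jp_j\log p_j\ge\frac12\log(\pi r)+\frac r{2r+1}.
$$

The noise $\delta(B_r+U)$ has variance $\delta^2(r/2+1/12)$ and entropy $\log\delta+h(B_r+U)$. Hence (F1) gives

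$$
L\big(\delta(B_r+U)\big)
\le\frac12\log\Big(1+\frac{2\delta^{-2}+1/6}{r}\Big)+\frac1{4r+2}
\le\frac{\delta^{-2}+1/3}{r}.
\qquad\blacksquare
$$

### A.2 Proof of Lemma 2 (Uniform splitting)

Put $\kappa=e^{2D_0+2}$ and $\lambda=1-1/(768\kappa^2)$. Let $k\ge3$ be the least integer with $\kappa\lambda^{k-2}\le1/(256\sqrt k)$, and set

$$
\delta=\frac1{256\sqrt k},\qquad\varepsilon=4\delta^2.
$$

Then $k=O(\kappa^2\log\kappa)$, which gives the stated sizes.

The density of $\delta(B_1+U)$ is supported on $[0,3\delta]$ and is at most $1/(2\delta)$. It therefore suffices to show that a sum of $k$ independent blocks has density at least $\varepsilon/(2\delta)=2\delta$ on some interval $[x,x+3\delta]$. We write $\hat f(\omega)=\int e^{\mathrm i\omega y}f(y)\,dy$.

**Stage 1: Truncate a block.** Let $Y$ be a block with density $f$. Let $G$ be a centered Gaussian of the same variance, with density $\gamma$. Since $f\log(\gamma/f)\le\gamma$, the negative part of $f\log(f/\gamma)$ has integral at most one. Thus

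$$
\mathbb E\log_+\frac{f(Y)}{\gamma(Y)}\le D_0+1.
$$

By Markov's inequality, $f(Y)\le\kappa\gamma(Y)$ with probability at least $1/2$. Because $\gamma\le1/2$, the function $g=\min(f,\kappa\gamma)$ satisfies

$$
\frac12\le\int g\le1,\qquad\int g^2\le\frac\kappa2.
\tag{5}
$$

**Stage 2: Damp the high frequencies.** Let $|\omega|\ge1$, and choose $\theta$ with $|\hat f(\omega)|=\mathbb E\cos(\omega Y-\theta)$. Put $\eta=1/(8\kappa)$ and

$$
E=\{y:\operatorname{dist}(\omega y-\theta,\,2\pi\mathbb Z)\le\eta\}.
$$

The density $p$ of $\omega G-\theta$ is unimodal and at most $1/\sqrt{2\pi}$. Comparing a sum with an integral on each side of the mode gives, for every $s$,

$$
\sum_{n\in\mathbb Z}p(s+2\pi n)\le\frac2{\sqrt{2\pi}}+\frac1{2\pi}<1.
$$

Integrating over $|s|\le\eta$ yields $\int_E\gamma\le2\eta$. So $\int_Eg\le1/4$, and (5) gives $\int_{E^c}f\ge\int_{E^c}g\ge1/4$. Therefore

$$
|\hat f(\omega)|\le1-\frac{1-\cos\eta}4\le1-\frac{\eta^2}{12}=\lambda
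\qquad(|\omega|\ge1).
\tag{6}
$$

**Stage 3: Bound the density on an interval.** Let $f_1,\dots,f_k$ be the densities of the blocks, and let $g_1,g_2$ be the truncations of the first two. The density of the sum dominates the continuous function

$$
u=g_1*g_2*f_3*\dots*f_k,
$$

which has mass at least $1/4$ by (5). The sum is centered with variance at most $2k$. By Chebyshev's inequality, $u$ has mass at most $1/8$ outside $[-4\sqrt k,4\sqrt k]$. Hence some point $x$ satisfies

$$
u(x)\ge\frac1{64\sqrt k}=4\delta.
$$

By Cauchy–Schwarz, Plancherel and (5), $\int|\hat g_1\hat g_2|\le\pi\kappa$. Apply Fourier inversion, using $|\hat u|\le1$ for $|\omega|\le1$ and (6) elsewhere. For $0\le s\le3\delta$,

$$
|u(x+s)-u(x)|
\le\frac1{2\pi}\int\min(|s\omega|,2)\,|\hat u(\omega)|\,d\omega
\le\frac s{2\pi}+\kappa\lambda^{k-2}
\le2\delta.
$$

Thus $u\ge2\delta$ on $[x,x+3\delta]$. $\blacksquare$

### A.3 Proof of Theorem 3 (Scalar leakage)

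Take $k,\delta,\varepsilon$ from Lemma 2, and put

$$
A=2\delta^{-2}+D_0+1,\qquad C(D_0)=\frac{3kA}{\varepsilon}.
$$

Let $S=\sum_j\alpha_jX_j$, omitting zero weights.

**Stage 1: Form blocks and groups.** Let $Y$ be a sum of some terms of $S$, with variance $v>0$. Each term satisfies $e^{2h(\alpha_jX_j)}\ge2\pi e\,\alpha_j^2e^{-2D_0}$. So (F4), followed by (F1), gives

$$
D(Y)\le D_0,\qquad
L(Y)\le\frac12\log\Big(1+\frac1v\Big)+D_0\le\frac1{2v}+D_0.
\tag{7}
$$

If $c<1$, taking $Y=S$ gives $L(S)\le(D_0+\frac12)/c\le C(D_0)/c$. Assume from now on that $c\ge1$.

Go through the terms of $S$ in order, closing a partial sum as soon as its variance reaches one. Since $\alpha_j^2\le1$, each closed sum has variance at most two, and by (7) it is a block. We obtain $n\ge1$ independent blocks and a remainder of variance below one, so $c\le2n+1\le3n$.

Keep one block in reserve. From the others, form $q=\lfloor(n-1)/k\rfloor$ disjoint groups of $k$ blocks. Then

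$$
q+1\ge\frac nk\ge\frac c{3k}.
\tag{8}
$$

**Stage 2: Reveal the mixture choices.** By Lemma 2, we may generate the group sums independently by first tossing, for each group, a coin that selects the binomial component with probability $\varepsilon$. Let $J$ be the set of selected groups. For a fixed value of $J$, let $S_J$ have the conditional law of $S$, and put $r=|J|$.

- If $r\ge1$, the selected groups supply $r$ independent copies of $\delta B_1$ and at least one copy of $\delta U$. So $S_J$ is distributed as $\delta(B_r+U)$ plus an independent variable. By (F2) and Lemma 1, $L(S_J)\le(\delta^{-2}+\frac13)/r$.
- If $r=0$, then $S_J$ is the reserved block plus an independent variable. By (F2) and (7), $L(S_J)\le D_0+\frac12$.

In both cases $L(S_J)\le A/(r+1)$. Since $|J|\sim\mathrm{Binomial}(q,\varepsilon)$, (F3) and (8) give

$$
L(S)\le A\sum_{r=0}^q\binom qr\frac{\varepsilon^r(1-\varepsilon)^{q-r}}{r+1}
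=A\,\frac{1-(1-\varepsilon)^{q+1}}{\varepsilon(q+1)}
\le\frac{3kA}{\varepsilon c}
=\frac{C(D_0)}c.
\qquad\blacksquare
$$

## B Proof of Theorem 4 (Leakage of a release)

Fix the values of $Q$ and $\mathcal F$. The weights are then deterministic, and Assumptions 1 and 2 still hold because $Q$ is drawn independently. By (1),

$$
\Delta_i=\mu+\Sigma^{1/2}Z_i,
\qquad
\widehat\Delta_i=\Big(1+\sum_{j\ne i}\alpha_j\Big)\mu+\Sigma^{1/2}\Big(Z_i+\sum_{j\ne i}\alpha_jZ_j\Big).
$$

Injective affine maps preserve mutual information, and the families $(Z_{j,\ell})_{j\in[K]}$ are independent across $\ell$. Therefore

$$
I(\Delta_i;\widehat\Delta_i\mid Q,\mathcal F)
=\sum_{\ell=1}^{d^*}I\Big(Z_{i,\ell};\,Z_{i,\ell}+\sum_{j\ne i}\alpha_jZ_{j,\ell}\,\Big|\,Q,\mathcal F\Big)
\le\frac{C(D_0)\,d^*}c
$$

by Theorem 3. This proves (3). Under (2) we have $c\ge aN>0$, and (4) follows because its logarithmic term is nonnegative. The bound holds for each history and each accepted query, so it also holds after averaging over them. $\blacksquare$

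## C Limitations

**Constants.** We have not optimized $C(D_0)$, and it is too large to give useful numerical guarantees for small federations. Appendix C of Zhang et al. [2026] passes through the auxiliary estimate $\frac{d^*}2\log(1+1/c)+C_\xi d^*/M_{\rm eff}$, which is sharper than (3) when $M_{\rm eff}\gg c$. Their Theorem 4 does not retain this refinement, and we neither use nor reprove it.

**Scope.** Like the original theorem, Theorem 4 concerns a single released estimate. It does not bound what can be learned jointly from all the subset sums that the server observes.
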